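# Tonelli's Regularity Theorem and the Legendre Condition in Fractional Calculus of Variations: Validity for Scalar Problems and Failure for Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimizers of functionals that depend on a Caputo derivative of order $0<\alpha<1$ and a Riemann–Liouville integral of order $\beta>0$. The derivative of the minimizer is not assumed to be bounded, and no upper growth condition is imposed on the Lagrangian. For scalar problems we prove a fractional version of Tonelli's theorem: minimizers of smooth superlinear Lagrangians with $L_{yy}>0$ are smooth outside a closed null set, which may contain any given compact null set. We also prove the Weierstrass and Legendre conditions and a generalized Euler–Lagrange equation. For two or more unknown functions all of this is false, in contrast with the case $\alpha=1$. The unique global minimizer of a smooth uniformly convex problem can be singular at every point. Without convexity, it can be smooth except at the final time and violate the Legendre condition on a whole interval.

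## 1 Introduction

The direct method of the calculus of variations produces minimizers whose derivatives are only integrable, while the arguments of Euler, Legendre and Weierstrass need bounded derivatives. Tonelli's partial regularity theorem [17] connects the two theories. If a Lagrangian $L(t,x,y)$ is smooth and superlinear in $y$, with $L_{yy}>0$, then every minimizer is smooth outside a closed set of measure zero. Clarke and Vinter [5] proved this for any number of unknown functions. Ball and Mizel [1] showed that the exceptional set can be nonempty, and Davie [6] showed that it can be any closed null set. Gratwick and Preiss [9] showed that mere continuity of $L$ is not enough.

Variational problems with fractional derivatives go back to Riewe [14]. Following Ferreira [8] and Bourdin and Ferreira [2], we consider the problem

$$
(P)\qquad J(x)=\int_0^1(1-t)^{\beta-1}L\big(t,x(t),({}^cD^\alpha_{0+}x)(t)\big)\,dt\to\min,\qquad x(0)=x_0,\quad x(1)=x_1,
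$$

where $x$ takes values in $\mathbb R^n$.

Here the two theories have so far remained separate. Existence theorems of Tonelli type are known; see, for example, [4]. The Euler–Lagrange equation and the Legendre condition were proved in [2], by Ekeland's principle, for minimizers with bounded Caputo derivative. Yusubov, Yusubov and Mahmudov [18] obtained them by classical variations when this derivative is continuous or piecewise continuous. Bourdin and Idczak [3] derived the Euler–Lagrange equation for unbounded Riemann–Liouville derivatives, under growth bounds on $L$, $L_x$ and $L_y$ that make the functional differentiable. We know of no fractional partial regularity theorem, and of no proof of these conditions in the absence of such bounds.

The classical proofs modify a minimizer on a short interval and leave it unchanged elsewhere. For $\alpha<1$ this is impossible, because a nonzero function and its Caputo derivative cannot both have compact support [2, Proposition 3.3]. It is shown in [18] that this obstruction does not prevent the classical proof of the Legendre condition, since the effect of a variation at later times can be estimated. That estimate uses boundedness of the derivative of the minimizer at all later times. If the minimizer has a singularity, an arbitrarily small disturbance arriving from the past may have infinite cost.

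We therefore ask whether the obstruction is only technical, or whether it can destroy the classical theorems. For every $0<\alpha<1$ and $\beta>0$, the answer depends on $n$.

* For $n=1$, Tonelli's theorem and the Weierstrass and Legendre conditions hold (Theorem 4.1). The only condition at infinity is that $L_y\to\pm\infty$ as $y\to\pm\infty$. The singular set can contain any compact null set, and the Lavrentiev phenomenon occurs (Example 4.1).
* For $n\ge2$, there are no local necessary conditions and there is no partial regularity. A Lagrangian of power growth and a curve can be prescribed independently on $[0,T]$, $T<1$, and continued so that the curve is the unique global minimizer (Theorem 4.2 and Corollary 4.1). Every relatively closed subset of $(0,1)$ is a singular set (Example 4.2), and the Legendre condition can fail (Example 4.3).

The scalar result rests on a truncation lemma, which replaces localization. It is obtained from a double obstacle problem for the primitive of the variation. In the vector case we force all competitors of low energy to follow a singular arc whose direction keeps turning. This leaves no room for a disturbance from the past, and unique continuation then determines the whole past.

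Section 2 contains notation and auxiliary facts. The truncation lemma is proved in Section 3. Section 4 contains the main theorems and examples.

## 2 Notation and auxiliary facts from fractional calculus

Throughout, $0<\alpha<1$, $\beta>0$ and $1/\alpha<q<\infty$ are fixed, and $w(t)=(1-t)^{\beta-1}$. The letter $C$ denotes positive constants that may change from line to line.

**Definition 2.1.** For $\gamma>0$ and $f\in L^1(0,1)$ put

$$
I^\gamma f(t)=\frac1{\Gamma(\gamma)}\int_0^t(t-s)^{\gamma-1}f(s)\,ds,\qquad I^\gamma_{1-}f(t)=\frac1{\Gamma(\gamma)}\int_t^1(s-t)^{\gamma-1}f(s)\,ds .
$$

The space $AC^{\alpha,q}$ consists of the functions $x=x(0)+I^\alpha u$ with $u\in L^q(0,1;\mathbb R^n)$. The function $u=\frac d{dt}I^{1-\alpha}(x-x(0))$ is the Caputo derivative of $x$, and we denote it by $D^\alpha x$.

The following facts are standard [16, §§2–3].

**Proposition 2.1.**

1. $I^\gamma I^{\gamma'}=I^{\gamma+\gamma'}$. A Lipschitz function $x$ belongs to $AC^{\alpha,q}$, and $D^\alpha x=I^{1-\alpha}x'$.
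2. $I^\alpha$ maps $L^q$ boundedly into the Hölder space of order $\alpha-1/q$, and hence compactly into $C[0,1]$.
3. Let $f\in L^1$ be locally of Hölder class $s\ge0$ on an open interval, where $s=0$ means locally bounded. Then $I^\alpha f$ and $I^\alpha_{1-}f$ are locally of every Hölder class $s'<s+\alpha$ there.

If $h\in AC^{\alpha,q}$, $h(0)=0$ and $h=0$ on $(a,c)$, the definition gives

$$
D^\alpha h(t)=-\frac{\alpha}{\Gamma(1-\alpha)}\int_0^a(t-s)^{-1-\alpha}h(s)\,ds\qquad\text{for a.e. }t\in(a,c).\tag{1}
$$

The next lemma is a form of the uniqueness property underlying [2, Proposition 3.3].

**Lemma 2.1.** *Let $\nu$ be a finite signed measure on a compact interval $\Delta$. If $\int_\Delta|t-s|^{-1-\alpha}d\nu(t)=0$ for all $s$ in an open interval disjoint from $\Delta$, then $\nu=0$.*

*Proof.* Differentiating at a point $s_0$ of the open interval, we get $\int_\Delta|t-s_0|^{-1-\alpha-k}d\nu(t)=0$ for $k=0,1,\dots$. Polynomials in $|t-s_0|^{-1}$ are dense in $C(\Delta)$. $\square$

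**Lemma 2.2.** *Let $z\in AC^{\alpha,q}$ be scalar, $0<s<r\le1$ and $\lambda>0$. If $D^\alpha z\le-\lambda$ a.e. on $(s,r)$, then*

$$
z(r)\le\max_{[0,s]}z-\lambda(r-s)^\alpha .
$$

*Proof.* We use the classical kernel of the generalized arcsine law,

$$
P(\tau)=\frac{\sin\pi\alpha}{\pi}\,\frac{(r-s)^\alpha}{(s-\tau)^\alpha(r-\tau)},\qquad\tau<s .
$$

In the integral $\int_0^\infty v^{-\alpha}(1+v)^{-1}dv=\pi/\sin\pi\alpha$, substitute first $v=\frac{s-\tau}{r-s}$ and then $v=\frac{(s-\tau)(r-\sigma)}{(\tau-\sigma)(r-s)}$, where $\sigma<s$. This gives

$$
\int_{-\infty}^sP(\tau)\,d\tau=1,\qquad\int_\sigma^sP(\tau)(\tau-\sigma)^{\alpha-1}d\tau=(r-\sigma)^{\alpha-1}.
$$

By Fubini's theorem,

$$
z(r)-z(0)=\int_0^sP(\tau)\big(z(\tau)-z(0)\big)d\tau+\frac1{\Gamma(\alpha)}\int_s^r(r-\tau)^{\alpha-1}D^\alpha z(\tau)\,d\tau .
$$

The assertion follows, since $\Gamma(1+\alpha)\le1$. $\square$

**Lemma 2.3.** *For every $\eta>0$ there is $C_\eta$ such that, whenever $g\in L^q$, $h=I^\alpha g$ and $H'=h$,*

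$$
\int_0^1w|h|\,dt\le\eta\int_0^1w|g|\,dt+C_\eta\|H\|_\infty .
$$

*Proof.* Extend $H$ by $H(0)$ to $t<0$. For $r>0$ we have

$$
h(t)-\frac{H(t)-H(t-r)}r=\int_0^tk_r(t-s)g(s)\,ds,\qquad k_r(\sigma)=\frac{\sigma^{\alpha-1}}{\Gamma(\alpha)}-\frac{\sigma^\alpha-(\sigma-r)_+^\alpha}{r\,\Gamma(1+\alpha)} .
$$

Put $m_r(\sigma)=\min\{\sigma^{\alpha-1},r\sigma^{\alpha-2}\}$. Then $|k_r|\le Cm_r$: this is immediate for $\sigma\le2r$, and follows from Taylor's formula for $\sigma>2r$. The function $m_r$ decreases, and its norm in $L^1(0,\infty)$ equals $Cr^\alpha$.

Fix $s<1$ and let $l=(1-s)/2$. On $[s,s+l]$ we have $w\le2w(s)$. For $t\ge s+l$ we have $m_r(t-s)\le\|m_r\|_1/l$. Since $\int_s^1w\,dt=2l\,w(s)/\beta$, it follows that

$$
\int_s^1w(t)m_r(t-s)\,dt\le(2+2/\beta)\|m_r\|_1\,w(s).
$$

Hence $\int w|h|\le Cr^\alpha\int w|g|+2\|H\|_\infty/(\beta r)$, and it remains to take $r$ small. $\square$

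## 3 The truncation lemma

We want to remove a given part $\mu$ from the Caputo derivative of a scalar function, keeping the end values and changing the function very little. The lemma below does this except on a contact set, where both the variation and its derivative are controlled.

The construction is modelled on the taut string (see [7]), and the proof uses the penalization method of Lewy and Stampacchia [11]. For double obstacle problems with other fractional operators, see [12]. We first need a maximum principle. It reflects the known fact that $D^\alpha\frac d{dt}$ generates a reflected stable process [13], and we give a direct proof.

**Lemma 3.1.** *Let $f$ be Lipschitz on $[0,1]$, $Y'=I^\alpha f$ and $Y'(1)=0$. If $Y$ attains its maximum over $[0,1]$ at $t$, then $f(t)\le0$.*

*Proof.* If $f(0)>0$, then $Y$ increases strictly near $0$. This settles the case $t=0$.

If $t>0$, then $Y'(t)=Y'(0)=0$. The function $Y''(s)=f(0)s^{\alpha-1}/\Gamma(\alpha)+I^\alpha f'(s)$ is integrable and is bounded near $t$, and $f=I^{1-\alpha}Y''$. Two integrations by parts give

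$$
\Gamma(1-\alpha)f(t)=\alpha\,\frac{Y(0)-Y(t)}{t^{1+\alpha}}+\alpha(1+\alpha)\int_0^t\frac{Y(s)-Y(t)}{(t-s)^{2+\alpha}}\,ds\le0 .\qquad\square
$$

**Lemma 3.2.** *Let $\mu\in L^q(0,1)$. Let $\psi>0$ on $[0,1]$, with $\psi'\in C_c^\infty(0,1)$, and put $\Psi=D^\alpha\psi'$. There are $g\in L^q$ and a primitive $H$ of $h=I^\alpha g$ such that $h(1)=0$, $|H|\le\psi$, and at almost every point one of the following holds:*

* *(i) $g=-\mu$;*
* *(ii) $H=\psi$, $h=\psi'$ and $-\mu<g\le\Psi$;*
* *(iii) $H=-\psi$, $h=-\psi'$ and $-\Psi\le g<-\mu$.*

*Proof.* The function $\Psi=I^{1-\alpha}\psi''$ is smooth, and $I^\alpha\Psi=\psi'$. Choose Lipschitz functions $\mu_\delta$ with $\mu_\delta\to\mu$ in $L^q$ as $\delta\downarrow0$. Define

$$
\Phi_\delta(t,r)=\begin{cases}\max\{-\mu_\delta(t),\Psi(t)\}+\delta,&r\ge\psi(t)+\delta,\\-\mu_\delta(t),&|r|\le\psi(t),\\\min\{-\mu_\delta(t),-\Psi(t)\}-\delta,&r\le-\psi(t)-\delta,\end{cases}
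$$

and interpolate affinely in $r$. This function is bounded, Lipschitz and nondecreasing in $r$. For each $c\in\mathbb R$, the Volterra equation

$$
H=c+I^{1+\alpha}\Phi_\delta(\cdot,H)
$$

has a unique solution, which depends continuously on $c$ in $C^1[0,1]$.

For large $c$ we have $H>\psi+\delta$ everywhere, so $H'(1)\ge I^\alpha(\Psi+\delta)(1)>0$. Likewise $H'(1)<0$ for large negative $c$. Hence there is a solution $H_\delta$ with $H_\delta'(1)=0$. The function $g_\delta=\Phi_\delta(\cdot,H_\delta)$ is Lipschitz.

At a maximum point of $H_\delta-\psi$, Lemma 3.1 gives $g_\delta\le\Psi$, so $H_\delta-\psi<\delta$ there. The same argument applies to $-H_\delta-\psi$. Thus $|H_\delta|<\psi+\delta$ on $[0,1]$.

The functions $g_\delta$ are bounded in $L^q$. Along a sequence $\delta\to0$, we therefore have $g_\delta\rightharpoonup g$ in $L^q$ and $H_\delta\to H$ in $C^1$. In the limit, $H'=I^\alpha g$, $H'(1)=0$, $|H|\le\psi$ and

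$$
\min\{-\mu,-\Psi\}\le g\le\max\{-\mu,\Psi\}.\tag{2}
$$

On each compact subset of $\{H<\psi\}$ we have $g_\delta\le-\mu_\delta$ for small $\delta$. Hence $g\le-\mu$ a.e. on $\{H<\psi\}$. So at almost every point where $g>-\mu$, the function $H-\psi$ has an interior maximum equal to zero. Together with (2), this gives (ii). The case $g<-\mu$ gives (iii) in the same way. $\square$

**Remark 3.1.** Let $\mu$ and $\psi_0$ be fixed, and let $\psi=\varepsilon\psi_0$ with $\varepsilon\to0$. By (2) and Proposition 2.1, the functions $h$ are equicontinuous. Their primitives $H$ tend uniformly to zero. Hence $\|h\|_\infty\to0$.

## 4 Regularity and necessary conditions for the fractional variational problem

**Definition 4.1.** A function $x\in AC^{\alpha,q}$ is *admissible* if $x(0)=x_0$ and $x(1)=x_1$. An admissible function $x^0$ is a *strong local minimizer* of $(P)$ if $J(x^0)$ is finite and $J(x)\ge J(x^0)$ for all admissible $x$ with $\|x-x^0\|_\infty$ sufficiently small. The *singular set* $S$ of $x^0$ consists of the points of $(0,1)$ that have no neighborhood on which $D^\alpha x^0$ is essentially bounded.

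We write $u^0=D^\alpha x^0$ and $\Omega=(0,1)\setminus S$. The set $\Omega$ is open. We also write $L[t]=L(t,x^0(t),u^0(t))$, and similarly for the derivatives of $L$.

### 4.1 The scalar problem

Let $n=1$ and $L\in C^1([0,1]\times\mathbb R^2)$. We assume that

$$
\operatorname{sign}(y)\,L_y(t,x,y)\to+\infty\quad\text{as }|y|\to\infty,\ \text{uniformly for }(t,x)\text{ in compact sets}.\tag{H}
$$

This holds whenever $L$ is convex and superlinear in $y$, because then $yL_y\ge L(t,x,y)-L(t,x,0)$. Condition (H) implies $L\ge|y|-C$ for bounded $x$. Thus $J$ is well defined with values in $(-\infty,+\infty]$, and $J(x^0)<\infty$ implies $wu^0\in L^1$.

**Theorem 4.1.** *Let $n=1$, let $L\in C^1$ satisfy (H), and let $x^0$ be a strong local minimizer of $(P)$.*

1. *The relatively closed set $S$ has measure zero. At each point of $S$, the function $u^0$ has essential limit $+\infty$ or $-\infty$.*

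2. *For almost every $t$, the Weierstrass condition holds:*
$$
L(t,x^0(t),y)\ge L[t]+L_y[t]\,(y-u^0(t))\qquad\text{for all }y\in\mathbb R .
$$
*In particular, if $L\in C^2$, then $L_{yy}[t]\ge0$ almost everywhere.*

3. *For every $\delta>0$ we have $wL_y[\cdot]\in L^1(\delta,1)$. There is a signed measure $\sigma$, concentrated on $S\cup\{1\}$ and finite on each $[\delta,1]$, such that*
$$
\int_0^1w\big(L_x[t]\,\xi+L_y[t]\,D^\alpha\xi\big)dt+\int D^\alpha\xi\,d\sigma=0\qquad\text{for all }\xi\in C_c^\infty(\Omega).\tag{3}
$$

4. *If $L\in C^\infty$ and $L_{yy}>0$, then $x^0,u^0\in C^\infty(\Omega)$, and $u^0$ has a representative that is continuous from $(0,1)$ to $[-\infty,+\infty]$.*

The following lemma shows that the effect of a variation on the singular part of the minimizer can be removed at a cost proportional to the size of that effect.

**Lemma 4.1.** *Under the assumptions of Theorem 4.1, let $F\subset\Omega$ be a finite union of nondegenerate compact intervals, and let $R>0$. There are $C,\varepsilon_0>0$ with the following property. Suppose that $0<\varepsilon\le\varepsilon_0$ and that $\xi=I^\alpha f$ satisfies*

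$$
\|f\|_\infty\le R,\qquad\|\xi\|_\infty\le\varepsilon_0,\qquad\xi=0\ \text{ and }\ |f|\le\varepsilon\ \text{ a.e. outside }F .
$$

*Then*

$$
\int_Fw\big(L(t,x^0+\xi,u^0+f)-L[t]\big)dt\ge-C\varepsilon .\tag{4}
$$

*Proof.* Choose $M\ge1+\|u^0\|_{L^\infty(F)}$ such that

$$
\operatorname{sign}(y)\,L_y(t,x^0(t),y)\ge1\qquad\text{for }|y|\ge M-1,\ t\in[0,1].\tag{5}
$$

Put $\mu=\operatorname{sign}(u^0)(|u^0|-M)_+$. This function vanishes a.e. on $F$.

Let $[a,d]$ be the leftmost component of $F$. By (1), we can choose $\psi_0>0$ with $0\le\psi_0'\in C_c^\infty(a,d)$ and $D^\alpha\psi_0'\le-1$ on $[d,1]$. Apply Lemma 3.2 with $\psi=\varepsilon\psi_0$. Both $f$ and $\Psi$ vanish on $(0,a)$, so

$$
\psi'=0\quad\text{and}\quad|f|\le-\Psi\qquad\text{a.e. outside }F.\tag{6}
$$

The function $x=x^0+\xi+h$ is admissible, and its Caputo derivative is $u=u^0+f+g$. By Remark 3.1, we have $J(x)\ge J(x^0)$ if $\varepsilon_0\le1$ is small enough.

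Let $\widetilde L(t)$ equal $L(t,x^0+\xi,u^0+f)$ on $F$ and $L[t]$ outside $F$. We claim that

$$
L(t,x,u)\le\widetilde L(t)-|g|+C(|h|+\varepsilon)\qquad\text{a.e.}\tag{7}
$$

Where $\mu=0$, (2) gives $|g|\le C\varepsilon$, and all arguments of $L$ lie in a fixed compact set. There (7) follows from the local Lipschitz continuity of $L$.

Now let $\mu(t)>0$. Then $t\notin F$, and (6) excludes alternative (iii). In case (i) we have $u=M+f$ and $|g|=u^0-M$. By (5),

$$
L(t,x,u)\le L(t,x^0,M)+C(|h|+\varepsilon)\le L[t]-|g|+C(|h|+\varepsilon).
$$

In case (ii), (6) gives $x(t)=x^0(t)$, $g\le0$ and $M-1\le u\le u^0$. Again by (5),

$$
L(t,x,u)\le L[t]-(u^0-u)\le L[t]-|g|+\varepsilon .
$$

The case $\mu(t)<0$ is symmetric, so (7) is proved.

Multiply (7) by $w$ and integrate. The integral $\int w|g|$ is finite by (2). Since $\|H\|_\infty\le C\varepsilon$, Lemma 2.3 gives $C\int w|h|\le\int w|g|+C'\varepsilon$. The inequality $J(x)\ge J(x^0)$ now yields (4). $\square$

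*Proof of Theorem 4.1.*

**Part 1.** Fix $\ell\in\mathbb R$ and $\tau\in(0,1)$, and take $M$ as in (5). Put $\ell(t)=\ell$ for $t\le\tau$ and $\ell(t)=-M$ for $t>\tau$. By (H), $L_y(t,x^0(t),y)$ is bounded above for $y\le\ell$. Hence there is a smooth function $\varphi\ge0$, vanishing near $1$, such that

$$
wL_y(t,x^0(t),y)\le\varphi-w\qquad\text{for }y\le\ell(t).
$$

Since $\varphi/w$ is bounded, (H) also provides $m>\max\{\ell,0\}$ such that

$$
wL_y(t,x^0(t),y)\ge\varphi+w\qquad\text{for }y\ge m .
$$

Put $v=\max\{\ell(\cdot),\min\{u^0,m\}\}$ and $\mu=u^0-v$. Apply Lemma 3.2 with $\psi\equiv\varepsilon$, so that $\Psi=0$. Then $u=u^0+g$ lies between $u^0$ and $v$. Moreover, at almost every point either $h=0$ or $u=v$, and $v$ is bounded. Therefore

$$
w\big(L(t,x^0+h,u)-L[t]\big)\le w\big(L(t,x^0,u)-L[t]\big)+Cw|h|\le\varphi g-w|g|+Cw|h| .
$$

Since $I^1g=I^{1-\alpha}h$ and $\varphi$ vanishes near $1$,

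$$
\int_0^1\varphi g\,dt=-\int_0^1\varphi'\,I^{1-\alpha}h\,dt\le C\int_0^1w|h|\,dt .
$$

For small $\varepsilon$, minimality and Remark 3.1 give $\int w|g|\le C\int w|h|$. By Lemma 2.3,

$$
\int_0^1w|g|\,dt\le C\varepsilon,\tag{8}
$$

with $C$ independent of $\varepsilon$.

Consider $Z_\varepsilon=H/\varepsilon$, which satisfies $|Z_\varepsilon|\le1$. From $H=H(0)+I^{1+\alpha}g$ and (8),

$$
|Z_\varepsilon(t)-Z_\varepsilon(t')|\le\frac{|t-t'|^\alpha}{\varepsilon\,\Gamma(1+\alpha)}\int_0^\tau|g|\,ds\le C|t-t'|^\alpha\qquad(t,t'\in[0,\tau]).
$$

Along a sequence $\varepsilon\to0$, the functions $Z_\varepsilon$ thus converge uniformly on $[0,\tau]$ to a continuous function $Z$.

Almost everywhere on $\{\mu\ne0\}$, either $g=-\mu$ or $Z_\varepsilon=\operatorname{sign}\mu$. Hence (8) gives

$$
\int_0^\tau w|\mu|\,|Z_\varepsilon-\operatorname{sign}\mu|\,dt\le C\varepsilon .
$$

So, within $[0,\tau]$, we have $Z=1$ a.e. on $\{u^0>m\}$ and $Z=-1$ a.e. on $\{u^0<\ell\}$.

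Suppose that $u^0$ is not essentially bounded above in any neighborhood of a point $t_0<\tau$. Then $Z(t_0)=1$, and by continuity of $Z$ we have $u^0\ge\ell$ a.e. near $t_0$. Since $\ell$ and $\tau$ are arbitrary, $u^0$ has essential limit $+\infty$ at every such point of $(0,1)$. The substitution $x\mapsto-x$ treats the points where $u^0$ is not bounded below. In particular, $S$ contains no Lebesgue point of $u^0$, so it is a null set.

**A cut-off formula.** Let $[a,d]\subset\Omega$ and $a<b<d$. Take a smooth function $\chi$ equal to $1$ near $[0,b]$ and to $0$ near $[d,1]$. For bounded $f$ vanishing outside $[a,b]$,

$$
D^\alpha(\chi I^\alpha f)(t)=f(t)-\int_a^b\kappa(t,s)f(s)\,ds .\tag{9}
$$

Here $\kappa(\cdot,s)$ is the Caputo derivative of the smooth function $t\mapsto(1-\chi(t))(t-s)_+^{\alpha-1}/\Gamma(\alpha)$. The kernel $\kappa$ is smooth on $[0,1]\times[a,b]$ and vanishes for $t\le b$.

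**Part 2.** Let $E\subset[a,b]$ be measurable, and let $r_1,r_2>0$ be rational. Let $\omega$ be a periodic step function of mean zero that takes only the values $r_1$ and $-r_2$. Put $f_k(t)=\mathbf 1_E(t)\,\omega(kt)$ and $\xi_k=\chi I^\alpha f_k$.

Since $f_k\rightharpoonup0$, Proposition 2.1 and (9) show that $\xi_k\to0$ and $D^\alpha\xi_k-f_k\to0$ uniformly. Apply Lemma 4.1 to $\xi_k$, with $F=[a,d]$, and let $k\to\infty$. We obtain

$$
\int_Ew\Big(r_2\big(L(t,x^0,u^0+r_1)-L[t]\big)+r_1\big(L(t,x^0,u^0-r_2)-L[t]\big)\Big)dt\ge0 .
$$

The set $E$ is arbitrary, and by Part 1 countably many intervals $[a,b]$ cover almost all of $(0,1)$. Hence, for almost every $t$, the integrand is nonnegative for all rational $r_1,r_2>0$, and by continuity for all real ones.

Dividing by $r_1$ and letting $r_1\to0$ gives the Weierstrass condition for $y<u^0(t)$. Dividing by $r_2$ and letting $r_2\to0$ gives it for $y>u^0(t)$.

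**Part 3.** Let $F$ be as in Lemma 4.1, with leftmost component $[a,d]$, and put $G=[d,1]\setminus\operatorname{int}F$. For $\xi\in C_c^\infty(\operatorname{int}F)$, apply the lemma to $\pm\lambda\xi$ and let $\lambda\downarrow0$. This gives

$$
\Big|\int_Fw\big(L_x[t]\,\xi+L_y[t]\,D^\alpha\xi\big)dt\Big|\le C\max_G|D^\alpha\xi| .
$$

By the Hahn–Banach and Riesz theorems [15], there is a finite signed measure $\pi_F$ on $[a,1]$, equal to $wL_y[t]\,dt$ on $\operatorname{int}F$, such that

$$
\int wL_x[t]\,\xi\,dt+\int D^\alpha\xi\,d\pi_F=0\qquad\text{for all }\xi\in C_c^\infty(\operatorname{int}F).\tag{10}
$$

Let $F'\supset F$ be another such set. The measure $\nu=\pi_F-\pi_{F'}$ vanishes on $(a,d)$. Subtract the two identities (10) for $\xi\in C_c^\infty(a,d)$ and use (1). We find

$$
\int_{[d,1]}(t-s)^{-1-\alpha}d\nu(t)=0\qquad\text{for }s\in(a,d).
$$

By Lemma 2.1, $\pi_F=\pi_{F'}$ on $(a,1]$.

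Since $\Omega$ is dense, these measures define a single measure $\pi$ on $(0,1]$. It is finite on each $[\delta,1]$ and equals $wL_y[t]\,dt$ on $\Omega$. This proves the integrability assertion. It also proves (3), with $\sigma$ the restriction of $\pi$ to $S\cup\{1\}$.

**Part 4.** In (3) take $\xi=\chi I^\alpha f$ with $f\in C_c^\infty(a,b)$. By (9) and Fubini's theorem,

$$
w(s)L_y[s]+I^\alpha_{1-}\big(\mathbf 1_{[a,d]}\,\chi wL_x[\cdot]\big)(s)=\int_{[b,1]}\kappa(t,s)\,d\pi(t)\qquad\text{for a.e. }s\in(a,b).\tag{11}
$$

The right-hand side is smooth. By (H) and $L_{yy}>0$, the map $y\mapsto L_y(t,x,y)$ has an inverse $Y(t,x,\cdot)$ defined on $\mathbb R$, and $Y$ is smooth. Thus $u^0(t)=Y(t,x^0(t),L_y[t])$.

Suppose that $u^0$ is locally of Hölder class $\gamma\ge0$ on $(a,b)$, which is true for $\gamma=0$. By Proposition 2.1 and (11), both $x^0$ and $L_y[\cdot]$ are locally of every class $\gamma'<\gamma+\alpha$. Hence so is $u^0$. By iteration, $u^0$ and $x^0$ are smooth on $(a,b)$, and therefore on $\Omega$. Continuity at the points of $S$ follows from Part 1. $\square$

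**Remark 4.1.** Theorem 4.1 also applies to the problems with free ends and terminal costs studied in [2, 18]. Indeed, a strong local minimizer of such a problem is a strong local minimizer of $(P)$ with its own end values. If $u^0$ is bounded, direct differentiation of $J$ shows that $\sigma=0$, and (3) is the weak form of the usual fractional Euler–Lagrange equation.

### 4.2 Singular minimizers and the vector problem

The idea of penalizing large derivatives away from a prescribed graph comes from the classical examples [1, 6]. The new effect is in Part 2 of the next theorem: a singularity at a single time determines the whole past of every competitor of low energy.

**Theorem 4.2.** *Let $n\ge1$ and $p>q\max\{1,\beta\}$. Let $L^0$ be a continuous Lagrangian with $L^0(t,x,y)\ge c|y|^p-C$, where $c>0$, and let $J^0$ be its functional. Let $K\subset(0,1]$ be nonempty and compact, and let $0<T<\min K$. Suppose that $x^0$ is admissible, that $J^0(x^0)<\infty$, and that the first component of $u^0=D^\alpha x^0$ satisfies*

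$$
\operatorname*{ess\,inf}_{\operatorname{dist}(t,K)<\rho}u^0_1(t)\to+\infty\qquad\text{as }\rho\to0.\tag{12}
$$

*Then there is a nonnegative $W\in C^\infty([0,1]\times\mathbb R^n\times\mathbb R^n)$, convex in $y$ and zero for $t\le T$, such that the functional $J$ of $L=L^0+W$ has the following properties.*

1. *$J(x^0)<\infty$. If $x$ is admissible and $J(x)\le J(x^0)+1$, then $D^\alpha x$ is essentially unbounded in every neighborhood of every point of $K$.*

2. *Suppose in addition that, for a given $t_*\in K$,*
$$
u^0(t)/|u^0(t)|\ \text{ has no essential limit as }t\uparrow t_* .\tag{13}
$$
*Then $W$ can be chosen so that every admissible $x$ with $J(x)\le J(x^0)+1$ coincides with $x^0$ on $[0,t_*]$. In particular, if $t_*=1$, then $x^0$ is the unique global minimizer of $(P)$.*

Conditions (12) and (13) are compatible exactly when $n\ge2$. We first show that a curve which is slow whenever it is off the graph of $x^0$ cannot leave that graph near a singular point.

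**Lemma 4.2.** *Let $0<4\rho<\bar t\le1$ and $\Lambda>0$. Let $h=I^\alpha g$, where $g\in L^q(0,1;\mathbb R^n)$, and let $h(1)=0$. Suppose that*

$$
|h(t)|\le\Lambda\max\{|t-\bar t|,\rho\}\qquad\text{on }[0,1],
$$

*and that $g_1\le-7\Lambda$ a.e. on the set $\{t:|t-\bar t|<4\rho,\ h(t)\ne0\}$. Then $h(t)=0$ for all $t\in[0,1]$ with $|t-\bar t|\le\rho$.*

*Proof.* Put $\phi(t)=2\Lambda(\bar t-2\rho-t)_+$, $z=h_1-\phi$ and $\tau=\min\{\bar t+4\rho,1\}$. Then $z\le0$ on $[0,\bar t-4\rho]$. Since $|D^\alpha\phi|\le2\Lambda/\Gamma(2-\alpha)\le3\Lambda$,

$$
D^\alpha z\le-4\Lambda\qquad\text{a.e. on }\{t\in(\bar t-4\rho,\tau):h(t)\ne0\}.\tag{14}
$$

Suppose that $z$ has a positive maximum over $[0,\tau]$, attained at $r$. Then $r>\bar t-4\rho$, and $h\ne0$ near $r$. Lemma 2.2, applied on a short interval $(s,r)$, gives $z(r)<z(r)$. Hence $z\le0$ on $[0,\tau]$.

Now suppose that $h(s)\ne0$ for some $s$ with $|s-\bar t|\le\rho$. Then $s<\tau$. Let $r$ be the first zero of $h$ in $(s,\tau]$, or $r=\tau$ if there is none. By (14) and Lemma 2.2,

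$$
h_1(r)=z(r)\le-4\Lambda(r-s)^\alpha<0 .
$$

Thus $h(r)\ne0$. Since $h(1)=0$, it follows that $r=\bar t+4\rho$. But then $|h(r)|\ge4\Lambda(3\rho)^\alpha>4\Lambda\rho$, contrary to the assumed bound. $\square$

*Proof of Theorem 4.2.* For an admissible $x$ we write $u=D^\alpha x$, $h=x-x^0$ and $g=u-u^0$. Let $d_K(t)=\operatorname{dist}(t,K)$.

**Step 1: compact classes of competitors.** By Hölder's inequality,

$$
\int_0^1|u|^qdt\le\Big(\int_0^1w|u|^pdt\Big)^{q/p}\Big(\int_0^1w^{-q/(p-q)}dt\Big)^{1-q/p}.\tag{15}
$$

The last factor is finite because $p>\beta q$. Hence, for some $R$, the set

$$
\mathcal B_0=\{x\text{ admissible}:\|u\|_{L^q}\le R\}
$$

contains every admissible $x$ with $J^0(x)\le J^0(x^0)+2$. We equip it with weak convergence of $u$ in $L^q$. It is sequentially compact, and convergence in it implies uniform convergence of $x$.

Since $d_K$ is bounded away from zero on $[0,T]$, there is $\Lambda>0$ such that $|h|\le\Lambda d_K$ on $[0,T]$ for all $x\in\mathcal B_0$. By (12), choose $\rho_k\downarrow0$, $k\ge1$, with $4\rho_1<\min K-T$ and

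$$
u^0_1\ge k+7\Lambda\qquad\text{a.e. on }U_k=\{t\in(0,1):d_K(t)<4\rho_k\}.
$$

Put $U_0=(T,1)$ and $Z_0=[T,1]$. For $k\ge1$ put

$$
\mathcal B_k=\{x\in\mathcal B_0:|h|\le\Lambda\max\{d_K,\rho_k\}\text{ on }[0,1]\},\qquad Z_k=\{t\in[0,1]:d_K(t)\le\rho_k\}.
$$

When (13) is assumed, we add $[0,t_*]$ to $Z_k$ for each $k\ge1$. In both cases, for all $k\ge0$,

$$
x\in\mathcal B_k\ \text{ and }\ \max_{Z_k}|h|<\Lambda\rho_{k+1}\quad\Longrightarrow\quad x\in\mathcal B_{k+1}.\tag{16}
$$

**Step 2: the penalties and their zeros.** Let $B_k\subset\mathbb R^n$ be the closed ball of radius $k$ about the origin. Define $G_0(h,y,z)=|h|$ and, for $k\ge1$,

$$
G_k(h,y,z)=|h|\,(|y|-k)_++\operatorname{dist}\big(y,\operatorname{conv}(B_k\cup\{z\})\big).
$$

These functions are nonnegative and convex in $y$. For $k\ge1$ they vanish when $|y|\le k$. For $h,h'$ in a bounded set,

$$
|G_k(h,y,z)-G_k(h',y',z')|\le C(1+|y|)\big(|h-h'|+|y-y'|\big)+|z-z'| .\tag{17}
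$$

By convexity and (17), the functionals

$$
\mathcal V_k(x)=\int_{U_k}G_k\big(h(t),u(t),u^0(t)\big)\,dt
$$

are sequentially lower semicontinuous on $\mathcal B_0$. They vanish at $x^0$. We claim that

$$
x\in\mathcal B_k\ \text{ and }\ \mathcal V_k(x)=0\quad\Longrightarrow\quad h=0\text{ on }Z_k .\tag{18}
$$

This is clear for $k=0$, so let $k\ge1$. At almost every point of $U_k$ where $h\ne0$, we have $|u|\le k$, and hence $g_1\le-7\Lambda$. Lemma 4.2, applied at each $\bar t\in K$, gives $h=0$ on $\{d_K\le\rho_k\}$.

Assume now (13), and put $a=t_*-\rho_k$. By (1), $g$ agrees a.e. on $(a,t_*)$ with

$$
\Theta(t)=-\frac\alpha{\Gamma(1-\alpha)}\int_0^a(t-s)^{-1-\alpha}h(s)\,ds .
$$

This function is real analytic on $(a,\infty)$. If $\Theta\not\equiv0$, the first nonzero term of its Taylor series at $t_*$ shows that $\Theta/|\Theta|$ has a limit as $t\uparrow t_*$.

On the other hand, $u\in\operatorname{conv}(B_k\cup\{u^0\})$ a.e. on $U_k$. This means that

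$$
g(t)=\lambda(t)\big(b(t)-u^0(t)\big),\qquad0\le\lambda(t)\le1,\quad|b(t)|\le k .
$$

Hence $(u^0-b)/|u^0-b|=-\Theta/|\Theta|$ a.e. on a left neighborhood of $t_*$. Since $b$ is bounded and $|u^0|\to\infty$ by (12), the function $u^0/|u^0|$ has an essential limit as $t\uparrow t_*$. This contradicts (13).

Therefore $\Theta\equiv0$, and Lemma 2.1 gives $h=0$ on $[0,a]$. This proves (18).

By compactness, lower semicontinuity and (18), there are numbers $m_k>0$ such that

$$
\mathcal V_k\ge m_k\qquad\text{on }\mathcal E_k=\Big\{x\in\mathcal B_k:\max_{Z_k}|h|\ge\Lambda\rho_{k+1}\Big\}.\tag{19}
$$

**Step 3: smoothing.** Fix $k$. Let $G_k^\eta$ be the convolution of $G_k$ with a nonnegative mollifier of radius $\eta\le1$. Choose smooth functions $x^\eta\to x^0$ uniformly and $u^\eta\to u^0$ in $L^1$. Choose also $\chi^\eta\in C_c^\infty(U_k)$ with $0\le\chi^\eta\le1$ and $\chi^\eta\to1$ pointwise on $U_k$. The function

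$$
V_k(t,x,y)=\chi^\eta(t)\,G_k^\eta\big(x-x^\eta(t),y,u^\eta(t)\big)
$$

is smooth, nonnegative and convex in $y$. It vanishes for $t\le T$, for $t$ near $1$, and, if $k\ge1$, for $|y|\le k-1$.

By (17) and the bound $\|u\|_{L^q}\le R$, the integral $\int_0^1V_k(t,x,u)\,dt$ tends to $\mathcal V_k(x)$ as $\eta\to0$, uniformly on $\mathcal B_0$. Put

$$
A=J^0(x^0)+2-\inf J^0\in[2,\infty),
$$

and fix $\eta$ so that the error is at most $2^{-k-2}m_k/A$. Define

$$
W_k=\frac{2A}{m_k}\,\frac{V_k}{w},\qquad W=\sum_{k\ge0}W_k .
$$

Each $W_k$ is smooth, since $V_k$ vanishes near $t=1$. For $y$ in a bounded set, only finitely many terms of the sum are nonzero. Thus $W$ is smooth, nonnegative, convex in $y$ and zero for $t\le T$. By construction and (19),

$$
\int_0^1wW_k(t,x^0,u^0)\,dt\le2^{-k-1},\qquad\int_0^1wW_k(t,x,u)\,dt\ge2A-\tfrac12>A\quad\text{for }x\in\mathcal E_k.\tag{20}
$$

In particular, $J(x^0)\le J^0(x^0)+1$.

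**Step 4: conclusion.** Let $x$ be admissible, with $J(x)\le J(x^0)+1$. Then $x\in\mathcal B_0$ and $\int_0^1wW(t,x,u)\,dt\le A$. By (20), $x$ belongs to no $\mathcal E_k$. Induction using (16) gives

$$
x\in\mathcal B_k\quad\text{and}\quad\max_{Z_k}|h|<\Lambda\rho_{k+1}\qquad\text{for all }k .
$$

Under (13), this implies $h=0$ on $[0,t_*]$, which proves Part 2.

In all cases it implies $|h|\le\Lambda d_K$. Suppose that $u$ is essentially bounded near some $\bar t\in K$. By (12), Lemma 4.2 applies for small $\rho$, so $h=0$ near $\bar t$. By (1), $g$ is essentially bounded near $\bar t$. Then so is $u^0=u-g$, contrary to (12). This proves Part 1. $\square$

### 4.3 Consequences and examples

Fix an even integer $p\ge4$ with $p>q\max\{1,\beta\}$, and a number $0<\gamma<\min\{1,\beta\}/p$. For $n\ge2$, put

$$
\theta(t)=e_1+\sin\big(\ln(1-t)\big)\,e_2,
$$

where $e_1,e_2$ are the first two coordinate vectors.

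**Corollary 4.1.** *Let $n\ge2$, $0<T<1$, $x_0,x_1\in\mathbb R^n$ and $v\in L^p(0,T;\mathbb R^n)$. Let $L^0$ be any smooth Lagrangian with $c|y|^p-C\le L^0\le C(1+|y|^p)$, where $c>0$. There is a smooth Lagrangian $L$, equal to $L^0$ for $t\le T$, such that $L-L^0$ is nonnegative and convex in $y$, problem $(P)$ has a unique global minimizer $x^0$, and $D^\alpha x^0=v$ on $(0,T)$.*

*Proof.* Put $u^0=v$ on $(0,T)$ and $u^0=(1-t)^{-\gamma}\theta(t)+b$ on $(T,1)$. Choose the constant vector $b$ so that $x^0=x_0+I^\alpha u^0$ satisfies $x^0(1)=x_1$. Then $J^0(x^0)<\infty$, and (12) and (13) hold with $K=\{1\}$ and $t_*=1$. Apply Theorem 4.2. $\square$

Thus, for $n\ge2$, minimality imposes no relation between a curve and the Lagrangian on $[0,T]$. In particular, the Euler–Lagrange equation can fail even in the form (3). To see this, take $L^0=(1+|y|^2)^{p/2}$ and let $v$ be a nonconstant step function. The argument of Part 4 of Theorem 4.1 works for every $n$, so (3) would force $v$ to be smooth.

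In the following examples, $x^0=I^\alpha u^0$, and the boundary values are those of $x^0$.

**Example 4.1 (sharpness of Theorem 4.1).** Let $n=1$, and let $K\subset(0,1)$ be a nonempty compact null set. Choose open neighborhoods $O_j$ of $K$ so small that $u^0=\sum_j\mathbf 1_{O_j}$ belongs to $L^p(w\,dt)$. Then (12) holds. Theorem 4.2, applied to $L^0=(1+y^2)^{p/2}$, gives a smooth superlinear Lagrangian $L$ with $L_{yy}\ge p$.

A global minimizer exists. Indeed, minimizing sequences are weakly compact by (15), and functionals with nonnegative integrands that are continuous in $(x,y)$ and convex in $y$ are lower semicontinuous under strong convergence of $x$ and weak convergence of $u$ [10].

By Theorems 4.1 and 4.2, the singular set of every minimizer is a relatively closed null set containing $K$. Moreover,

$$
\inf\{J(x):x\text{ admissible},\ D^\alpha x\in L^\infty\}\ge\min J+1 .
$$

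So there is a Lavrentiev gap between $AC^{\alpha,q}$ and the function classes used in [2, 18].

**Example 4.2 (failure of Tonelli's theorem).** Let $n\ge2$, and let $\Sigma$ be any relatively closed subset of $(0,1)$. Let $\{r_j\}$ be an at most countable dense subset of $\Sigma$, and put

$$
u^0(t)=\Big((1-t)^{-\gamma}+\sum_jc_j|t-r_j|^{-\gamma}\Big)\theta(t),
$$

with $0<c_j\le2^{-j}$ so small that $u^0\in L^p(w\,dt)$. Conditions (12) and (13) hold with $K=\{1\}$ and $t_*=1$.

Starting from $L^0=(1+|y|^2)^{p/2}$, we obtain a smooth superlinear Lagrangian with $L_{yy}\ge p\,\mathrm{Id}$ whose unique global minimizer has singular set exactly $\Sigma$. For $\Sigma=(0,1)$, the Caputo derivative of the minimizer is essentially unbounded on every interval. For $\alpha=1$ this is impossible in any dimension [5].

**Example 4.3 (failure of the Legendre condition).** Let $n\ge2$. Let $\zeta$ be a smooth function equal to $0$ on $[0,\frac12]$ and to $1$ near $1$. Take

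$$
u^0(t)=\zeta(t)(1-t)^{-\gamma}\theta(t),\qquad L^0=|y|^p-|y|^2,\qquad T=\tfrac12,\qquad K=\{1\}.
$$

Theorem 4.2 gives a smooth Lagrangian $L$ whose unique global minimizer is $x^0$, and $x^0\in C^\infty[0,1)$. On $[0,\frac12]$ we have $x^0=u^0=0$ and $L=L^0$. Hence

$$
L_{yy}\big(t,x^0(t),D^\alpha x^0(t)\big)=-2\,\mathrm{Id}\qquad\text{for }0\le t\le\tfrac12 .
$$

On this interval, $D^\alpha x^0(t)$ is a strict local maximum point of $L(t,x^0(t),\cdot)$.

Since $W$ is nonnegative and convex in $y$, this Lagrangian satisfies the vector form of (H), namely $\langle L_y,y\rangle/|y|\to+\infty$ locally uniformly in $(t,x)$. By Theorem 4.1, there is no such example for $n=1$. There is none for $\alpha=1$ either, since a classical minimizer also minimizes on every subinterval.

## 5 Conclusion

For problems with a Caputo derivative of order $0<\alpha<1$, the validity of the classical theory depends on the number of unknown functions. In the scalar case, a maximum principle allows the effect of a variation at later times to be absorbed. Tonelli's theorem and the Weierstrass and Legendre conditions then hold with no upper growth assumptions. For systems, the absence of compactly supported variations observed in [2] produces actual counterexamples to all three statements. The boundedness assumptions in [2, 18] therefore cannot simply be dropped.

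Several questions remain open. We do not know whether the measure $\sigma$ in (3) can be nonzero, or whether (H) is needed for the scalar Legendre condition. The Lagrangians of Theorem 4.2 depend on $t$, and we have no upper bound for their growth in $y$. It would be interesting to find the weakest growth condition that restores partial regularity for systems.
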